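# SVM via Adaptive Smoothing: Linear Programming in $\tilde O(nd+d^\omega)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hard-margin SVM and $\nu$-SVM on $n$ points in dimension $d$. We give a randomized $(1-\epsilon)$-approximation algorithm for both that runs in time $\tilde O(nd+\min\{n,d\}^\omega)$, where $\omega$ is the exponent of matrix multiplication. The accuracy and the margin affect only logarithmic factors. The same method solves $\ell_1$ regression, and linear and convex quadratic programs with $d$ variables and $n$ constraints, in time $\tilde O(nd+d^\omega)$. To our knowledge, the best previous bounds for linear programming were $\tilde O(nd+d^{2.5})$ and $\tilde O(n^\omega+n^{2.5-\alpha/2}+n^{2+1/18})$, where $\alpha$ is the dual exponent of matrix multiplication. Our bound matches the best one known for dense least squares. The algorithm inverts only polylogarithmically many matrices, and a first-order method does the remaining work in $\tilde O(nd)$ time.

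## 1 Introduction

Training a Support Vector Machine (SVM) is a basic problem of convex optimization. Hard-margin SVM asks for the widest slab between two classes of points. When the classes overlap, $\nu$-SVM asks for the widest slab between their reduced convex hulls.

Jin, Huang and Li [1] solved both variants in time $\tilde O(nd+n\sqrt{d/(\epsilon\beta)})$, where $\beta$ measures the separation of the classes. Other first-order methods give different trade-offs [2, 3, 4], all polynomial in the inverse accuracy and the inverse margin. In high dimension, this dependence is unavoidable for algorithms that use only matrix-vector products [5]. Such bounds are nearly linear only when the accuracy is low and the classes are well separated.

Interior point methods depend only logarithmically on the accuracy. For linear programs, Cohen, Lee and Song [6] obtained time $\tilde O(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})$, and Jiang et al. [7] replaced $1/6$ by $1/18$. For $n\gg d$, van den Brand et al. obtained $\tilde O(nd+d^3)$ [8] and then $\tilde O(nd+d^{2.5})$ [9]. For linear SVM, Gu, Song and Zhang [10] gave an $\tilde O(nd^{(\omega+1)/2})$ algorithm.

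Least squares, in contrast, takes time $\tilde O(nd+d^\omega)$. The term $d^{2.5}$ arises because an interior point method makes $\sqrt d$ iterations, each of which applies a dense $d\times d$ matrix. This leaves the question of whether SVM, and linear programming in general, can be solved as fast as least squares.

### 1.1 Our Contributions

We answer this question affirmatively. Let $\omega\ge2$ be any constant such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. One can take $\omega=2.372$ [11], and by a recent preprint [12] any $\omega>9/4$.

1. **Hard-margin SVM and $\nu$-SVM:** Both variants can be $(1-\epsilon)$-approximated in time $\tilde O(nd+\min\{n,d\}^\omega)$, for every feasible $\nu$ (Theorem 11). This is nearly linear whenever $n\ge d^{\omega-1}$ or $d\ge n^{\omega-1}$, even if the accuracy and the margin are inverse polynomial.

2. **Linear programming:** We solve $\ell_1$ regression, linear programs and convex quadratic programs in time $\tilde O(nd+d^\omega)$ (Theorems 9 and 10). For tall programs this lowers the exponent $2.5$ to $\omega$. For square programs it gives $\tilde O(n^\omega)$ with no additional terms, whatever the value of $\omega$.

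3. **A method without inverse maintenance:** We reduce these problems to $\tilde O(1)$ instances of a weak task: find a random point of a level set at which the *mean* gradient is small. We solve this task with $\tilde O(d)$ steps of amortized cost $\tilde O(n)$ (Theorem 5).

As in [1, 6, 7], time counts operations on real numbers. We allow elementary functions and random sampling at unit cost, and we do not analyze bit complexity. The notation $\tilde O$ hides powers of $\Lambda=C\ln(ndD/\epsilon)$, where $D\ge1$ bounds the data and $C$ is a large constant. For SVM, $D=\max\{2,1/\beta\}$. We write $a\lesssim b$ for $a\le\tilde O(b)$. The hidden powers are large, and we make no claim about practical speed.

### 1.2 Other Related Work

Our outer loop alternates a first-order method with a change of metric, as do the rescaling algorithms of [13, 14, 15]. Those algorithms use polynomially many rescalings. The row weights we maintain are a relaxed form of Lewis weights [16, 17]. Our starting observation was that coordinate methods are especially fast on matrix games whose rows and columns have bounded Euclidean norm [18].

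The inner procedure combines inertial dynamics with Hessian-driven damping [19], random directional derivatives [20], nested variance reduction [21], and randomly refreshed reference points [22]. In our procedure the reference points also store energy, which is dissipated when they are refreshed. This controls the movement at every time scale.

Sampling from a tree of sketches follows [8, 9], and the use of rejection to hide the sketch follows [3]. Replacing a quadratic by a small linear program is due to Ben-Tal and Nemirovski [23]. We use the sawtooth form of [24].

## 2 Formulate SVM as $\ell_1$ Regression

This section reduces both SVM variants to $\ell_1$ regression, which we then homogenize and smooth. Unmarked norms are Euclidean.

**Definition 1 (Hard-margin SVM and $\nu$-SVM).** Let $p_1,\dots,p_n\in\mathbb R^d$ have norm at most $1$ and labels $\sigma_i\in\{\pm1\}$. Let $Z$ have columns $\sigma_ip_i$. Let $\mathcal D$ be the set of $\zeta\in[0,\nu]^n$ that sum to $1$ on each class, and assume it is nonempty. Define
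$$g(w)=\min_{\zeta\in\mathcal D}w^TZ\zeta-\tfrac12\|w\|^2,\qquad \mathsf{OPT}=\max_wg(w)=\min_{\zeta\in\mathcal D}\tfrac12\|Z\zeta\|^2 .$$
Given $0<\beta\le\mathsf{OPT}$, a $(1-\epsilon)$-approximation is a vector $w$ with $g(w)\ge(1-\epsilon)\mathsf{OPT}$. Hard-margin SVM is the case $\nu=1$.

This is the saddle point formulation of [1]. We treat it through a more general problem.

**Definition 2 (QP).** The problem QP is
$$\min\ \tfrac12\|Qx\|^2+c^Tx+\sum_j(p_j^Tx+q_j)_+\quad\text{s.t.}\quad Ax\ge b,\ \ \|x\|_\infty\le D .$$
There are $d$ variables, and at most $n\ge d$ hinge terms and rows of $A$. The matrix $Q$ has $\tilde O(d)$ rows, all data lie in $[-D,D]$, and the program is feasible. An $\epsilon$-solution exceeds the optimal value by at most $\epsilon$ and violates each constraint by at most $\epsilon$.

Linear programming and $C$-SVM are special cases. The next lemma is proved in Appendix B.

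**Lemma 3.**

(a) If $d\le n$, the problem of Definition 1 is an instance of QP with $d+2$ variables. If $d>n$, it reduces in time $\tilde O(nd)$ to $\tilde O(1)$ instances with $n$ variables and $O(n)$ constraints.

(b) Finding an $\epsilon$-solution of QP reduces to minimizing $\|A_0x-b_0\|_1$ with additive error $\|b_0\|_1/\mathrm{poly}(nD/\epsilon)$. Here $A_0$ has full column rank, $\tilde O(n)$ rows and $\tilde O(d)$ columns.

**Homogenization:** Rename the dimensions so that $A_0$ is $(n-1)\times(d-1)$, and scale so that $\|b_0\|_1=1$. Let $a_1,\dots,a_{n-1}$ be the rows of $[A_0,-b_0]$, and let $a_n$ be the last coordinate vector. Put $F(x)=\sum_{j<n}|a_j^Tx|$. Let $x^*$ minimize $F$ subject to $x_d=1$, with value $F^*\le1$.

For a known lower bound $\underline F\in[0,F^*]$, define
$$S(x)=\big(F(x)-\underline Fx_d\big)+\big(|x_d|-x_d\big).$$
Both brackets are nonnegative, and $S(x^*)=F^*-\underline F$. We look for a point at which $S$ is moderate and $x_d$ is large.

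**Smoothing:** Set $\kappa=1/(10\Lambda)$ and $\theta=\kappa d/(100n)$. Let
$$\psi(v)=\ln(e^v+e^{-v}),\qquad \gamma(v)=\sqrt{1+v^2}-\ln\big(1+\sqrt{1+v^2}\big).$$
The function $\gamma$ is positive, even and convex, and $|\gamma'|<1$. Given widths $r_j>0$, write $v_j=a_j^Tx/r_j$ and define
$$\begin{aligned}\phi_r(x)&=\sum_j\big[r_j\psi(v_j)+\theta\gamma(v_j)\big]-(\underline F+1)x_d\\&=S(x)+\sum_j\big[r_j\ln(1+e^{-2|v_j|})+\theta\gamma(v_j)\big].\end{aligned}\tag{1}$$
The term $\theta\gamma$ gives every row some curvature, which will let us track the rows lazily.

## 3 Adaptive Smoothing Algorithms for SVM

We first state the guarantee of the inner procedure. Then we describe the pre-processing and the update rules.

**Definition 4.** Let $f(x)=\sum_{j=1}^nf_j(b_j^Tx)-c^Tx$, and let $E\in\mathbb R^{d\times m}$ with $m=\tilde O(d)$. The pair $(f,E)$ is *admissible* if the following hold for some $\rho=\tilde O(n)$.

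1. The vectors $M_j=E^Tb_j$ have norm at most $1$.
2. Each $f_j$ has bounded derivative, $f_j''>0$, $\ |f_j'''|\le2f_j''$, and $|f_j'''|\le\sqrt\rho\,(f_j'')^{3/2}$.
3. For every $x$, $\ \sum_jf_j''(b_j^Tx)\le6f(x)$. In particular, $f\ge0$.

For a vector $x^*$, define
$$f^\infty(x^*)=\lim_{s\to\infty}f(sx^*)/s\ \ge0,\qquad \Gamma(x)=f^\infty(x^*)-\langle\nabla f(x),x^*\rangle\ \ge0 .$$

**Theorem 5.** Let $(f,E)$ be admissible, $x_0\in\mathbb R^d$, and $\delta=\Lambda^{-O(1)}$. The procedure Balance of Section 4 returns a random point $X$ in time $\tilde O(nd+d^\omega)$. There is an event $\mathcal A$ with $\Pr[\mathcal A]\ge1-2f(x_0)-\delta$ such that
$$\mathbb E[\mathbf 1_{\mathcal A}f(X)]\le f(x_0)+\delta ,$$
and, for every fixed $t^*\in\mathbb R^m$ and $x^*=Et^*$,
$$\mathbb E[\mathbf 1_{\mathcal A}\Gamma(X)]\le2f^\infty(x^*)+\delta\,\Gamma(x_0)+\delta\|t^*\|_1/d .$$

The outer algorithm maintains a point $x$, widths $r_j$, and weights $y_j>0$. These determine
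$$H=\sum_j\frac{y_j}{r_j}a_ja_j^T,\qquad \mu_j=y_jr_j,\qquad \tau_j=\frac{a_j^TH^{-1}a_j}{r_j^2}.$$
The numbers $\mu_j\tau_j$ are leverage scores, so they are at most $1$ and sum to $d$. Fix floors $\underline\mu_j=d/n$ for $j<n$, and $\underline\mu_n=d$.

We use two standard facts [25]. Each holds with probability $1-e^{-\Lambda}$.

- Estimates $\tilde\tau_j\in[\tau_j,2\tau_j]$ for all $j$ can be computed in time $\tilde O(nd+d^\omega)$.
- Keep row $j$ independently with probability $\pi_j=\min\{1,C\Lambda\mu_j\tilde\tau_j\}$, and scale it to $\sqrt{y_j/(r_j\pi_j)}\,a_j^T$. The resulting matrix $B$ has $O(\Lambda d)$ rows and satisfies $H/2\preceq B^TB\preceq2H$.

**Pre-processing:** Set $x=0$, $y_j=1$ and $r_j=\max\{1,\underline\mu_j\}$, so that all $\tau_j\le1$. While $\sum_jr_j>8d$, compute $\tilde\tau$ and replace every $r_j$ by
$$\min\big\{r_j,\ \max\{\underline\mu_j,\ r_j\sqrt{\tilde\tau_j}\}\big\}.$$
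The matrix $H$ only increases, so $\tau_j\le1$ is preserved. By Cauchy–Schwarz, the new sum of widths is at most $2d+(2d\sum_jr_j)^{1/2}$. Hence $O(\log n)$ iterations suffice. At the end, $\mu_j\ge\underline\mu_j$ and $\phi_r(0)=O(d)$.

**Update Rules:** Let $R=\lceil20\Lambda^2\rceil$, $G=R^3d$ and $\delta=R^{-6}$.

> **Algorithm 1.** Repeat for $R$ rounds.
>
> 1. Compute $\tilde\tau$ and $B$, and set $E=\frac13(B^TB)^{-1}B^T$. Call row $j$ *critical* if $\tilde\tau_j>1$ or $\mu_j<2\underline\mu_j$.
> 2. Run Balance on $(\phi_r/G,E)$ from $x$, and replace $x$ by its output $X$.
> 3. Set $\hat y_j=1-\tanh(|a_j^TX|/r_j)$ for every $j$.
> 4. For every critical $j$ with $\hat y_j\le y_j$, *widen* the row: $r_j\leftarrow e^\kappa r_j$.
> 5. Set $y\leftarrow e^{-\kappa}y+\hat y$.
>
> Return the better of $x/x_d$ (if $x_d\ne0$) and $(0,\dots,0,1)$.

Thus every critical row gains either width or weight. This keeps all rows short in the metric $H^{-1}$.

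**Lemma 6.** As long as the two standard facts have not failed, every round has $\mu_j\ge\underline\mu_j$ and $\tau_j\le4$ for all $j$, and $(\phi_r/G,E)$ is admissible.

*Proof.* We show by induction that
$$\mu_j\ge\underline\mu_j\qquad\text{and}\qquad\tau_j\le2(\mu_j/\underline\mu_j)^{5\kappa}.$$
Let primes denote values after a round. We have $H'\succeq e^{-2\kappa}H$. There are three cases.

- If $j$ is not critical, then $\tau_j'\le e^{2\kappa}\le2$ and $\mu_j'\ge2e^{-\kappa}\underline\mu_j$.
- If $j$ is widened, then $\tau_j'\le\tau_j$ and $\mu_j'\ge\mu_j$.
- Otherwise $\hat y_j>y_j$. Then $\mu_j'\ge1.5\mu_j$ and $\tau_j'\le e^{2\kappa}\tau_j\le1.5^{5\kappa}\tau_j$.

This completes the induction. If $\tau_j>1$, then $\mu_j<1$, and so $\tau_j\le2n^{5\kappa}\le4$.

Take $b_j=a_j/r_j$ and $f_j=\Psi_j/G$, where $\Psi_j=r_j\psi+\theta\gamma$. Then $\|E^Tb_j\|^2\le2\tau_j/9\le1$, which is condition 1.

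With $s=\sqrt{1+v^2}$, we have
$$\gamma''=\frac1{s(1+s)},\qquad|\gamma'''|\le\frac{2\gamma''}s,\qquad\psi''\le4e^{-2|v|},\qquad|\psi'''|\le2\psi''.$$
Hence $|\Psi_j'''|\le2\Psi_j''$. Also $r_j/\theta\le e^{O(\Lambda)}$, so $r_j\psi''\le\theta\gamma''/s$ once $|v|$ exceeds a constant times $\Lambda$. Therefore, for all $v$,
$$|\Psi_j'''|\le O(\Lambda)\,\Psi_j''/s\le O(\Lambda)\,\theta^{-1/2}(\Psi_j'')^{3/2}.$$
This gives condition 2 with $\rho=O(\Lambda^2G/\theta)=\tilde O(n)$. Condition 3 follows from (1), because $\psi''\le6\ln(1+e^{-2|v|})$ and $\gamma''\le2\gamma$. ∎

To measure progress, put $u_j^*=a_j^Tx^*$ and $\Theta=\sum_jy_j|u_j^*|$. Let $\Gamma_r$ be the function $\Gamma$ of $\phi_r$. Explicitly,
$$\Gamma_r(x)=\sum_j\Big[\big(|u_j^*|-u_j^*\tanh v_j\big)+\frac\theta{r_j}\big(|u_j^*|-u_j^*\gamma'(v_j)\big)\Big].\tag{2}$$

**Lemma 7.** With probability at least $1/2$, the final state satisfies all $\mu_j\ge\underline\mu_j$, and
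$$\phi_r(x)=O(Rd),\qquad\Theta=O(\Lambda)\big(S(x^*)+e^{-\Lambda}\big).$$

*Proof.* Call a round successful if the two standard facts and the event $\mathcal A$ hold. In all expectations below, we multiply by the indicator that every round so far has been successful.

*Widened rows.* The critical rows have total mass $\sum\mu_j\le2d+2\sum_j\underline\mu_j\le6d$. Let $j$ be widened, and put $v=a_j^TX/r_j$ and $v'=e^{-\kappa}v$. Then $e^{-2|v|}\le\hat y_j\le y_j$. Since $y_j\ge e^{-\kappa R}$ and $\kappa^2R\le1/2$, it follows that
$$e^{-2|v'|}\le\min\{1,y_j\}^{1-\kappa}\le2y_j.\tag{3}$$

*The value.* Widening does not increase the terms $\theta\gamma$. By (1) and (3), it adds at most $2e^\kappa\mu_j$ for each widened row, and so $O(d)$ in total. By Theorem 5, Step 2 adds at most $G\delta\le d$ in expectation. Thus $\mathbb E\,\phi_r(x)=O(Rd)$ in every round. Each round is therefore the first to fail with probability $O(Rd/G+\delta+e^{-\Lambda})=O(R^{-2})$.

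*The weights.* Take $t^*=3Bx^*$, so that $Et^*=x^*$. Lemma 6 gives $\pi_j=O(\Lambda)y_jr_j$, and hence
$$\mathbb E\|t^*\|_1\le3\sum_j\sqrt{\pi_jy_j/r_j}\,|u_j^*|=O(\sqrt\Lambda)\,\Theta .$$
Next, $\theta/r_j=\theta y_j/\mu_j\le\kappa y_j/100$. So $\phi_r^\infty(x^*)\le S(x^*)+\kappa\Theta/100$. Multiplying the second bound of Theorem 5 by $G$, we obtain, conditionally on the state at the start of the round,
$$\mathbb E\,\Gamma_r(X)\le2S(x^*)+\delta\,\Gamma_r(x)+\kappa\Theta/20.\tag{4}$$

By (2), $\sum_j\hat y_j|u_j^*|\le\Gamma_r(X)$. By (3), widening changes $\tanh v_j$ by at most $4y_j$. Therefore
$$\Theta'\le e^{-\kappa}\Theta+\Gamma_r(X),\qquad\Gamma_{r'}(X)\le\Gamma_r(X)+5\Theta.\tag{5}$$

Let $\Upsilon=\Theta+\kappa\Gamma_r(x)/100$. Combining (4) and (5) gives
$$\mathbb E\,\Upsilon'\le(1-\kappa/2)\Upsilon+4S(x^*).$$
Initially $\Upsilon\le3$, because $\sum_j|u_j^*|\le2$. After $R$ rounds, $\mathbb E\,\Upsilon\le3e^{-\Lambda}+8S(x^*)/\kappa$. Markov's inequality finishes the proof. ∎

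**Lemma 8.** For some $C_1=O(\Lambda^3)$, with probability at least $1/2$ the output $\hat x$ of Algorithm 1 satisfies
$$F(\hat x)-\underline F\le C_1\big(F^*-\underline F+e^{-\Lambda}\big).$$

*Proof.* Assume the conclusion of Lemma 7. Since $u_n^*=1$, we have $y_n\le\Theta$. Hence $r_n\ge d/\Theta$. By (1),
$$\big(F(x)-\underline Fx_d\big)+r_n\ln(1+e^{-2x_d/r_n})\le\phi_r(x)=O(Rd),$$
and both terms on the left are nonnegative.

If $R\Theta$ is below a small constant, the bound on the second term forces $x_d\ge r_n$. The bound on the first then gives $F(x/x_d)-\underline F=O(R\Theta)$. Otherwise $F(0,\dots,0,1)=1=O(R\Theta)$. ∎

We can now prove the main results.

**Theorem 9.** Let $A_0\in\mathbb R^{n\times d}$ have full column rank. In time $\tilde O(nd+d^\omega)$, one can find with high probability a point $x$ with
$$\|A_0x-b_0\|_1\le\min_{x'}\|A_0x'-b_0\|_1+\epsilon\|b_0\|_1.$$

*Proof.* Start with $\underline F=0$. In each stage, take the best output $\hat x$ of $O(\Lambda)$ runs of Algorithm 1, and set
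$$\underline F\leftarrow\underline F+\Big(\frac{F(\hat x)-\underline F}{C_1}-e^{-\Lambda}\Big)_+ .$$
By Lemma 8, with high probability $\underline F\le F^*$ throughout. Since $F(\hat x)\ge F^*$, a gap $\Delta=F^*-\underline F$ becomes at most $(1-1/C_1)\Delta+e^{-\Lambda}$. After $\lceil C_1\Lambda\rceil$ stages the gap is $O(C_1e^{-\Lambda})$. The next output has error $O(C_1^2e^{-\Lambda})\le\epsilon$. There are $\tilde O(1)$ rounds in total, and each costs $\tilde O(nd+d^\omega)$. ∎

Together with Lemma 3, this gives the following two theorems.

**Theorem 10.** An $\epsilon$-solution of QP, and in particular of a linear program, can be found with high probability in time $\tilde O(nd+d^\omega)$.

**Theorem 11.** Hard-margin SVM and $\nu$-SVM can be $(1-\epsilon)$-approximated with high probability in time $\tilde O(nd+\min\{n,d\}^\omega)$.

## 4 The Balancing Procedure

It remains to prove Theorem 5. The procedure moves a point $x$, and it stores minus the accumulated force in a momentum vector $z\in\mathbb R^m$. An energy argument keeps $\|z\|_\infty$ bounded. The average force over $N$ steps is therefore of order $1/N$.

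The difficulty is that $N=\tilde O(d)$, so a step may cost only $\tilde O(n)$. This is too little to compute a gradient or to multiply by $E$. We approximate both operations by differences along a hierarchy of anchors.

**Energy and Anchors:** Define
$$\mathsf D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle,\qquad K(z)=\tfrac12\|z\|_q^2,\quad q=2+\ln m.$$
Then $K(z)\ge\frac12\|z\|_\infty^2$. The function $K$ is $(q-1)$-smooth in $\ell_q$, so
$$\|\nabla K(z)-\nabla K(z')\|_1\lesssim\|z-z'\|_\infty.\tag{6}$$

Let $L=\lceil\log_22d\rceil$. Each level $\ell=0,\dots,L$ has an *anchor* $(x^\ell,z^\ell)$, which is an earlier state. The velocity at level $\ell$ is
$$v^\ell=\nabla K(z^\ell)+\sum_{i\ge\ell}\nabla K(z^\ell-z^i).$$
The level also stores an estimate $\hat v^\ell$ of $v^\ell$, an estimate $g^\ell$ of $\nabla f(x^\ell)$, and estimates $h_j^\ell$ of $f_j''(b_j^Tx^\ell)$.

The parameters are a step size $\varsigma=\Lambda^{-c_1}$, a number of steps $N=\lceil d\Lambda^{c_2}/\delta\rceil$, and a sampling rate $\lambda=\Lambda^{c_3}(N+\rho)/\delta=\tilde O(n)$. The constants $c_1,c_2,c_3$ are chosen large, in this order. The factors hidden by $\lesssim$ in the error bounds below do not depend on them.

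**Gradient Differences:** The routine $\mathrm{Diff}(x,\ell,\eta)$ estimates $\nabla f(x)-\nabla f(x^\ell)$. Put $u_j=b_j^T(x-x^\ell)$ and $q_j=\lambda h_j^\ell u_j^2$. Call row $j$ *heavy* if $q_j\ge1$, and *light* otherwise. Set $\pi_j=1$ if $j$ is heavy or $\eta h_j^\ell\ge1$. Otherwise set $\pi_j=1-\exp(-q_j-\eta h_j^\ell)$. Select the rows independently with these probabilities, and return
$$\sum_{j\text{ selected}}\frac{f_j'(b_j^Tx)-f_j'(b_j^Tx^\ell)}{\pi_j}\,b_j .$$

**Resets:** Let $\mathrm{Top}_p$ keep the $p$ entries of largest magnitude. The operation $\mathrm{Reset}(J)$ first moves the anchors of levels $0,\dots,J$ to the current state.

- If $J=L$, it computes $g^L$, $\hat v^L$ and $h^L$ exactly.
- If $J<L$, it sets
$$g^J=g^{J+1}+\mathrm{Diff}(x,J+1,2^J),\qquad\hat v^J=\hat v^{J+1}+\mathrm{Top}_{2^J}(v^J-v^{J+1}).$$
It obtains $h^J$ from $h^{J+1}$ by recomputing the entries of the heavy rows exactly.

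Finally it copies level $J$ to all lower levels.

> **Algorithm 2 (Balance).** Set $x=x_0$ and $z=0$, and call $\mathrm{Reset}(L)$. Repeat $N$ times.
>
> 1. Set $x'=x+\varsigma E\hat v^0$.
> 2. Set $g=(L+2)\big(g^0+\mathrm{Diff}(x',0,1)\big)-\sum_{\ell=0}^Lg^\ell$.
> 3. Take a fresh uniform $\xi\in\{\pm1\}^m$, and let $s=\langle E\xi,g\rangle$. Set $x\leftarrow x'-\varsigma sE\xi$ and $z\leftarrow z-\varsigma s\xi$.
> 4. Draw $J\in\{0,\dots,L\}$ with $\Pr[J\ge\ell]=2^{-\ell}$, and call $\mathrm{Reset}(J)$.
>
> Return the value of $x$ at the start of a uniformly random iteration.

The next lemma is proved in Appendix A. It splits the sampling error into a part controlled by the curvature of $f$ and a part that is small in $\ell_\infty$.

**Lemma 12.** Suppose $f(x^\ell)\le1$ and $\eta\ge1$. Let $e\in\mathbb R^m$ be $E^T$ times the error of $\mathrm{Diff}(x,\ell,\eta)$.

(a) We can write $e=e_1+e_2$, where both parts have mean zero and norm $O(n)$. With probability $1-e^{-\Lambda}$,
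$$\|e_1\|,\|e_2\|\lesssim\lambda^{-1/2},\qquad\|e_2\|_\infty\lesssim(\eta\lambda)^{-1/2},$$
and for all $t\in\mathbb R^m$, writing $\mathsf D=\mathsf D(x+Et,x)$,
$$|\langle e_1,t\rangle|\lesssim\sqrt{\eta/\lambda}\,\min\Big\{\sqrt{\mathsf D}+\mathsf D,\ \ f^\infty(Et)-\langle\nabla f(x),Et\rangle\Big\}.$$

(b) The call, including the update of $h$, can be implemented in expected time $\tilde O(n+d\eta+d\lambda\,\mathsf D(x,x^\ell))$. The implementation spends $\tilde O(nd)$ time at each $\mathrm{Reset}(L)$, and it fails with probability at most $e^{-\Lambda}$ over the whole run.

### Proof of Theorem 5

Assume $f(x_0)\le1$, since otherwise we can take $\mathcal A=\emptyset$. Every iterate has the form $x_0+Et$. In this proof we regard $f$, $\mathsf D$ and $\Gamma$ as functions of $t$, and we take gradients in $t$. The algorithm itself never needs $t$.

We analyze a modified process in which a call to Diff that violates the bounds of Lemma 12(a) returns the exact difference. The two processes agree except with probability $2Ne^{-\Lambda}$. The modified errors have means of norm $O(ne^{-\Lambda})$. These means contribute at most $1/\lambda$ to (12) and at most $\|t^*\|_1/\lambda$ to (14) below, and we otherwise omit them.

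For $\ell<L$, let $e^\ell=e_1^\ell+e_2^\ell$ be the error of $E^T(g^\ell-g^{\ell+1})$. It is zero when level $\ell$ is a copy of level $\ell+1$. Let $e'$ be the error of the call in Step 2, and put $k_\ell=L+1-\ell$. Then
$$E^Tg=(L+2)\nabla f(t')-\sum_{\ell\le L}\nabla f(t^\ell)+\sum_{\ell<L}k_\ell e^\ell+(L+2)e'.\tag{7}$$

Define
$$P_\ell=\mathsf D(t,t^\ell)+K(z-z^\ell),\qquad V_\ell=\mathsf D(t^\ell,t^{\ell+1})+K(z^\ell-z^{\ell+1}),$$
$$\bar V=\sum_{\ell<L}2^{-\ell}V_\ell,\qquad\mathcal H=f(t)+K(z)+\sum_{\ell\le L}P_\ell+\sum_{\ell<L}V_\ell.$$
Let $T$ be the number of iterations after which $\mathcal H>1$ first holds, or $N$ if that is smaller. We study only the first $T$ iterations. In these, every call to Diff satisfies the hypothesis of Lemma 12.

**Velocity bounds.** By (6) and the triangle inequality,
$$\|v^\ell\|_1^2\lesssim K(z)+\sum_iP_i,\qquad\|v^\ell-v^{\ell+1}\|_1^2\lesssim V_\ell.\tag{8}$$
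Every vector $w$ satisfies $\|w-\mathrm{Top}_pw\|^2\le\|w\|_1^2/p$. Summing over the levels gives
$$\|\hat v^0-v^0\|^2\lesssim\bar V,\qquad2^{-\ell}\|v^0-v^\ell\|_1^2\lesssim\bar V.\tag{9}$$

**The potential.** Let
$$\mathcal L=f(t)+K(z)+\sum_{\ell\le L}P_\ell+\frac12\sum_{\ell<L}V_\ell+\sum_{\ell<L}k_\ell\Big(\langle e_1^\ell,t-t^\ell\rangle-\varsigma2^\ell\langle e_2^\ell,v^\ell\rangle\Big).$$
Initially $\mathcal L=f(x_0)$. By Lemma 12(a),
$$k_\ell|\langle e_1^\ell,t-t^\ell\rangle|\le\tfrac14P_\ell+\tilde O(2^\ell/\lambda).\tag{10}$$
The same lemma gives $2^\ell|\langle e_2^\ell,v^\ell\rangle|\lesssim2^\ell/\lambda+\|v^\ell\|_1^2$. Using (8) and the smallness of $\varsigma$, we get
$$\mathcal L\ge\max\{f(t),\mathcal H/2\}-\tilde O(d/\lambda).\tag{11}$$

**Effect of Steps 1–3.** The anchors are fixed during these steps. The varying part of $\mathcal L$ is $U(t)+W(z)$, where
$$U(t)=f(t)+\sum_\ell\mathsf D(t,t^\ell)+\sum_\ell k_\ell\langle e_1^\ell,t-t^\ell\rangle,\qquad W(z)=K(z)+\sum_\ell K(z-z^\ell).$$
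An iteration starts with $z=z^0$, so $\nabla W(z)=v^0$. Put $p=\nabla U(t')$. By (7), $E^Tg=p+\bar e$, where $\bar e=\sum_\ell k_\ell e_2^\ell+(L+2)e'$.

We record two size bounds. First, (8) and (9) give $\|t'-t\|\lesssim\varsigma$. Second, within distance $2$ of a point with $f\le1$, conditions 2 and 3 give $\sum_jf_j''=O(1)$. The Hessian has norm $O(1)$ there. Since $f\ge0$, the gradient has norm $O(1)$ as well. Hence $\|p+\bar e\|\lesssim1$.

For Step 1 we have the identity
$$U(t')=U(t)+\varsigma\langle p,\hat v^0\rangle-(L+2)\,\mathsf D(t,t').$$

Step 3 subtracts $\varsigma s\xi$ from both $t'$ and $z$, and $\mathbb E_\xi[s\xi]=p+\bar e$. The argument of $f_j$ changes by $-\varsigma s\langle M_j,\xi\rangle$. This is a product of two subgaussian variables, so it is subexponential with scale $O(\varsigma\|p+\bar e\|)$. A change $u$ in the argument has Taylor remainder at most $f_j''u^2e^{2|u|}$. Since $\sum_jf_j''=O(1)$, the expected remainder of $U$ is $\lesssim\varsigma^2\|p+\bar e\|^2$. The same bound holds for $W$ by (6), because $\mathbb E\|s\xi\|_\infty^2=\|p+\bar e\|^2$.

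Averaged over $\xi$, the change of $\mathcal L$ is therefore at most
$$\varsigma\langle p,\hat v^0\rangle-\varsigma\langle p+v^0,p+\bar e\rangle+\tilde O(\varsigma^2)\|p+\bar e\|^2-\mathsf D(t,t').$$
The term $-\varsigma\|p\|^2$ absorbs all other terms that contain $p$. So this is at most
$$\varsigma\|\hat v^0-v^0\|^2+2\varsigma\|\bar e\|^2-\varsigma\langle v^0,\bar e\rangle-\mathsf D(t,t').$$
Here $\|\bar e\|^2\lesssim1/\lambda$, and $e'$ has mean zero. By (9) and Lemma 12(a), $|\langle e_2^\ell,v^0-v^\ell\rangle|\lesssim\bar V+1/\lambda$. Thus the expected change in Steps 1–3 is at most
$$-\mathsf D(t,t')+\tilde O(\varsigma)\bar V+\tilde O(1/\lambda)-\varsigma\sum_\ell k_\ell\langle e_2^\ell,v^\ell\rangle.$$

**Effect of Step 4.** Let $P_\ell^+$ be the value of $P_\ell$ after Step 3. Level $\ell$ is reset with probability $2^{-\ell}$. This removes its terms from $\mathcal L$, and it leaves the terms of higher unreset levels unchanged.

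New terms appear only when $J<L$, and only at level $J$. They are $\frac12V_J=\frac12P_{J+1}^+$ and a mean-zero term in $e_2^J$. Also $\Pr[J=\ell]=2^{-\ell-1}$ for $\ell<L$. By (10), the expected change is at most
$$-\frac14\sum_\ell2^{-\ell}P_\ell^+-\frac12\bar V+\tilde O(1/\lambda)+\varsigma\sum_\ell k_\ell\langle e_2^\ell,v^\ell\rangle .$$

When we add the two effects, the inner products cancel. Conditionally on the past, one iteration satisfies
$$\mathbb E\,\Delta\mathcal L\le-\mathbb E\Big[\mathsf D(t,t')+\frac14\sum_\ell2^{-\ell}P_\ell^+\Big]+\tilde O(1/\lambda).\tag{12}$$

**The value and the failure probability.** By (11), (12) and the choice of $\lambda$, the state after $\min\{i,T\}$ iterations satisfies
$$\mathbb E\max\{f,\mathcal H/2\}\le f(x_0)+\delta/4\qquad\text{for every }i\le N.$$
In particular, $\Pr[T<N]\le2f(x_0)+\delta/2$. The first inequality of the theorem also follows, for any $\mathcal A\subseteq\{T=N\}$ on which the two processes agree. Summing (12) gives, in addition,
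$$\mathbb E\sum_{i<T}\Big[\mathsf D(t,t')+\sum_\ell2^{-\ell}P_\ell^+\Big]=O(1).\tag{13}$$

**The mean gradient.** Put $u_j^*=\langle M_j,t^*\rangle$. We have
$$\Gamma(x)=\sum_j|u_j^*|\int_0^\infty f_j''\big(b_j^Tx+s\,\mathrm{sign}\,u_j^*\big)\,ds .$$
So a change $u$ in the argument of $f_j$ multiplies the $j$th term by a factor in $[e^{-2|u|},e^{2|u|}]$. Let $t^+$ be the point after Step 3. The bounds above on the two moves give
$$\Gamma(t')\ge(1-\tilde O(\varsigma))\Gamma(t),\qquad\mathbb E\,\Gamma(t^+)\le(1+\tilde O(\varsigma))\Gamma(t).$$

With $e^L=0$, define
$$\Xi=\frac{\langle z,t^*\rangle}\varsigma-\sum_{\ell\le L}2^\ell\Big(\Gamma(t^\ell)+k_\ell\langle e^\ell,t^*\rangle\Big).$$
Recall that $\langle\nabla f(t),t^*\rangle=f^\infty(x^*)-\Gamma(t)$. By (7), the first term of $\Xi$ changes in expectation by
$$(L+2)\Gamma(t')-\sum_\ell\Big(\Gamma(t^\ell)+k_\ell\langle e^\ell,t^*\rangle\Big)-f^\infty(x^*).$$
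With probability $2^{-\ell}$, Step 4 replaces the $\ell$th bracket by $\Gamma(t^+)$ plus a mean-zero term. Hence
$$\begin{aligned}\mathbb E\,\Delta\Xi&\ge(L+2)\Gamma(t')-(L+1)\,\mathbb E\,\Gamma(t^+)-f^\infty(x^*)-\|t^*\|_1/\lambda\\&\ge\tfrac12\Gamma(t)-f^\infty(x^*)-\|t^*\|_1/\lambda.\end{aligned}\tag{14}$$

Initially $\Xi\ge-2^{L+1}\Gamma(x_0)$. At all times, Lemma 12(a) gives $k_\ell|\langle e_1^\ell,t^*\rangle|\le\Gamma(t^\ell)$ and $2^\ell k_\ell\|e_2^\ell\|_\infty\le1$. At time $T$ we have $\mathbb E\|z\|_\infty=O(1)$, because $\mathbb E\,\mathcal H=O(1)$. So $\mathbb E\,\Xi\lesssim\|t^*\|_1/\varsigma$ at time $T$. Summing (14), we obtain
$$\frac1N\,\mathbb E\sum_{i<T}\Gamma(t_i)\le2f^\infty(x^*)+\frac{2^{L+2}}N\Gamma(x_0)+\frac{\tilde O(1)}{\varsigma N}\|t^*\|_1 .$$
By the choice of $N$, this is the second inequality of the theorem.

**Running time.** We draw the $N$ vectors $\xi$ in advance. All products $E\xi$ are then computed by one matrix multiplication, in time $\tilde O(d^\omega)$.

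Each level stores $E\hat v^\ell$. Updating it in $\mathrm{Reset}(J)$ costs $O(2^Jd)$, which is $\tilde O(d)$ in expectation. A call to $\mathrm{Reset}(L)$ costs $\tilde O(nd)$ and has probability at most $1/d$. All other vector operations cost $\tilde O(n)$ per iteration.

It remains to count the terms $d\lambda\mathsf D$ of Lemma 12(b). For Step 2, $\mathsf D(t',t)=O(\mathsf D(t,t'))$ by condition 2, because $\|t'-t\|\le1$. For Step 4, the expected divergence is at most $\sum_\ell2^{-\ell}P_\ell^+$. By (13), these terms total $\tilde O(d\lambda)=\tilde O(nd)$ in expectation.

So the first $T$ iterations take expected time $\tilde O(nd)$. We abort and return $x_0$ if the time exceeds $4/\delta$ times this bound. Let $\mathcal A$ be the event that $T=N$, there is no abort, and the implementation agrees with the modified process. Then $\Pr[\mathcal A]\ge1-2f(x_0)-\delta$. ∎

## Appendix A: Details for Gradient Differences

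We prove Lemma 12. Write $h_j=h_j^\ell$.

**Accuracy of the curvatures.** We claim that $h_j^\ell$ is within a factor $e^{(L-\ell)/(2L)}$ of $f_j''(b_j^Tx^\ell)$. This is true at level $L$ and for every recomputed entry.

By condition 2, $(f_j'')^{-1/2}$ is $\frac12\sqrt\rho$-Lipschitz. A light row has $f_j''(b_j^Tx^\ell)u_j^2\le2/\lambda$. Since $\lambda\ge100L^2\rho$, its curvature changes by a factor of at most $e^{1/(2L)}$ along the segment from $x^\ell$ to $x$. The claim follows by induction.

In particular, for a light row, $h_j$ is within a factor $3$ of $f_j''$ on the whole segment. Also $\sum_jh_j=O(1)$, by condition 3 and $f(x^\ell)\le1$.

**Proof of (a).** Only light rows with $\pi_j<1$ contribute to the error. So $e=\sum_j\chi_jM_j$, where the $\chi_j$ are independent and have mean zero. For such a row, the difference of the derivatives is at most $3h_j|u_j|$ in absolute value, and
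$$\pi_j\ge\tfrac12\max\{\lambda h_ju_j^2,\ \eta h_j\}\ge\tfrac12\sqrt{\lambda\eta}\,h_j|u_j|.$$
Hence
$$\operatorname{Var}\chi_j=O(h_j/\lambda),\qquad|\chi_j|=O(1/\sqrt{\lambda\eta}).$$
The Bernstein inequality for vectors gives $\|e\|\lesssim\lambda^{-1/2}$.

Define
$$\Sigma=\sum_{j\text{ light}}h_jM_jM_j^T,\qquad w=(\Sigma+I/\eta)^{-1}e,\qquad e_1=\Sigma w,\qquad e_2=w/\eta.$$
Both $e_1$ and $e_2$ are images of $e$ under fixed linear contractions. So they have mean zero and norm at most $\|e\|$, which is always $O(n)$.

Let $a$ have norm at most $1$. Then $\langle a,w\rangle$ is a sum of independent terms of size $O(\sqrt{\eta/\lambda})$. Its variance is
$$O(1/\lambda)\;a^T(\Sigma+I/\eta)^{-1}\Sigma(\Sigma+I/\eta)^{-1}a=O(\eta/\lambda).$$
Apply Bernstein's inequality with $a$ ranging over the coordinate vectors and the $M_j$. With the required probability, $|\langle a,w\rangle|\lesssim\sqrt{\eta/\lambda}$ for all of them. This bounds $\|e_2\|_\infty$. It also gives, for every $t$,
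$$|\langle e_1,t\rangle|\lesssim\sqrt{\eta/\lambda}\sum_{j\text{ light}}f_j''(b_j^Tx)\,|\langle M_j,t\rangle|.$$

We bound the last sum in two ways, both using $f_j''(v+s)\ge e^{-2|s|}f_j''(v)$.

- The Taylor remainder of $f_j$ for a change $u$ is $\Omega(f_j''\min\{u^2,|u|\})$. The light rows have total curvature $O(1)$. By Cauchy–Schwarz, the sum is $O(\sqrt{\mathsf D}+\mathsf D)$.
- We have $\int_0^\infty f_j''(v\pm s)\,ds\ge f_j''(v)/2$. So the sum is at most $2\big(f^\infty(Et)-\langle\nabla f(x),Et\rangle\big)$.

**Proof of (b).** The selected set is the union of two independent sets.

The first contains $j$ with probability $1-e^{-\eta h_j}$, or surely if $\eta h_j\ge1$. It is drawn in time $O(n)$ and has expected size $O(\eta)$.

The second contains every heavy row, and each light row independently with probability $1-e^{-q_j}$. We draw it without computing all the $q_j$.

Fix independent uniform vectors $s_j\in\{\pm k^{-1/2}\}^k$, where $k=O(\Lambda^3)$. Build a balanced binary tree on the rows. Node $I$ stores the $k\times d$ matrix $\sum_{j\in I}\sqrt{h_j}\,s_jb_j^T$. The tree is built in time $\tilde O(nd)$, and changing one $h_j$ costs $\tilde O(d)$. We copy the affected path at each change, so every level keeps its own version of the tree.

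Let $q(I)=\sum_{j\in I}q_j$. Multiplying the matrix at $I$ by $x-x^\ell$ takes time $\tilde O(d)$. By the Johnson–Lindenstrauss lemma, this estimates $q(I)$ within a factor $1\pm1/\Lambda$. Multiply the estimate by $(1+3/\Lambda)^{1+\mathrm{height}(I)}$, and call the result $\bar q(I)$. When all estimates are accurate, $q(I)\le\bar q(I)\le O(q(I))$, and $\bar q(I)$ is at least the sum of $\bar q$ over the children of $I$.

Explore the tree from the root as follows.

- At an internal node with $\bar q\ge1$, explore both children.
- At a leaf with $\bar q\ge1$, compute $q_j$ exactly and decide directly whether to select $j$.
- At a node $I$ with $\bar q(I)<1$, create a Poisson number of tokens with mean $\bar q(I)$. A token moves from a node to a child with probability equal to the ratio of their values of $\bar q$, and it disappears with the remaining probability. At leaf $j$ it survives with probability $q_j/\bar q(\{j\})$. Select $j$ if a token survives there.

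The numbers of surviving tokens are independent Poisson variables with means $q_j$. So the output has exactly the required law.

The expected number of nodes visited is $\tilde O(1+\sum_j\min\{1,q_j\})$. For a light row, the Taylor remainder of $f_j$ is $\Omega(h_ju_j^2)=\Omega(q_j/\lambda)$. The remainder increases along each ray, so for a heavy row it is $\Omega(1/\lambda)$. Hence
$$\sum_j\min\{1,q_j\}=O\big(\lambda\,\mathsf D(x,x^\ell)\big).$$
This also bounds the number of heavy rows, and the time bound follows.

Finally, consider the process in which all sets are drawn directly from their laws. It does not involve the vectors $s_j$. By a union bound, with probability $1-e^{-\Lambda}$ every node estimate is accurate for each of its at most $2N$ queries. As long as the estimates are accurate, the tree produces the same law. So the two processes can be coupled to agree on that event. ∎

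## Appendix B: Missing Proofs

**Proof of Lemma 3(a).** Linear programming duality, applied to each class, gives
$$-g(w)=\min_{\rho_+,\rho_-}\ \tfrac12\|w\|^2-\rho_+-\rho_-+\nu\sum_i(\rho_{\sigma_i}-\sigma_iw^Tp_i)_+ .$$
Some joint minimizer has $\|w\|\le2$ and $|\rho_\pm|\le2$. So for $d\le n$ it suffices to find an $\epsilon\beta$-solution of this QP.

Now let $d>n$, and put $\Phi(\zeta)=\frac12\|Z\zeta\|^2$. In time $\tilde O(nd)$, a subsampled randomized Hadamard transform gives with high probability a matrix $Q$ with $\tilde O(n)$ rows such that $Z^TZ\preceq Q^TQ\preceq2Z^TZ$. From a point $\zeta\in\mathcal D$, solve
$$\min_{\zeta+\Delta\in\mathcal D}\ \Phi(\zeta)+\langle\nabla\Phi(\zeta),\Delta\rangle+\tfrac12\|Q\Delta\|^2 .$$
This is a QP with $n$ variables, and its objective is at least $\Phi(\zeta+\Delta)$. Let $\zeta^*$ be optimal for $\Phi$. At $\Delta=(\zeta^*-\zeta)/2$ the objective is at most $(\Phi(\zeta)+\mathsf{OPT})/2$. Thus an exact step halves the gap.

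An $\epsilon'$-solution is returned to $\mathcal D$ by clipping its entries and adjusting the two sums. This changes the objective by at most $\mathrm{poly}(n)\epsilon'$. So $\tilde O(1)$ steps reduce the gap below a small constant times $(\epsilon\beta)^2$.

The vector $w^*=Z\zeta^*$ maximizes $g$, and $\|Z\zeta-w^*\|^2\le2(\Phi(\zeta)-\mathsf{OPT})$. The function $g$ is $4$-Lipschitz on the ball of radius $2$. Therefore $w=Z\zeta$ is a $(1-\epsilon)$-approximation. ∎

**Proof of Lemma 3(b).** We remove the quadratic term first, and then the constraints.

*The quadratic term.* For $s_0\in[0,1]$ and $0\le s_1\le2\min\{s_0,1-s_0\}$, we have
$$s_0(1-s_0)\ge\tfrac14s_1+\tfrac14s_1(1-s_1),$$
with equality at the largest allowed $s_1$. Impose these linear constraints on each consecutive pair in $s_0,s_1,\dots,s_k$. By iteration, the maximum of $\sum_{i=1}^k4^{-i}s_i$ lies between $s_0(1-s_0)-4^{-k}$ and $s_0(1-s_0)$.

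On the box, each coordinate $u$ of $Qx$ lies in $[-D',D']$, where $D'=dD^2$. Set $s_0=\frac12+\frac u{2D'}$, so that $u^2=D'^2(1-4s_0(1-s_0))$. Replace $u^2$ by $D'^2(1-4\sum_{i=1}^k4^{-i}s_i)$, with $k=O(\Lambda)$. This adds $\tilde O(d)$ variables and constraints, and it changes the optimum by at most $\epsilon/4$.

Suppose the new constraints are violated by $\epsilon'$. Clipping the $s_i$ in order changes $s_i$ by $O(2^i\epsilon')$. It therefore changes the weighted sum by $O(\epsilon')$. So an inverse polynomial accuracy suffices, and we may assume $Q=0$.

*The constraints.* Let $V(x)$ be the total violation of all constraints, including the box. Add $YV(x)$ to the objective, for a large $Y=\mathrm{poly}(nD/\epsilon)$. Since $u_+=(|u|+u)/2$, the result is a sum of absolute values of affine functions, plus a constant, plus a linear term $\tilde c^Tx$.

Replace $\tilde c^Tx$ by $|\tilde c^Tx+Y'|-Y'$, where $Y'=D\|\tilde c\|_1$. This changes nothing on the box, and it cannot decrease the function elsewhere. We now have an $\ell_1$ regression problem with $\|b_0\|_1\le\mathrm{poly}(nD/\epsilon)$. The rows coming from the box give it full column rank.

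Let $x$ minimize this problem to within $\epsilon$. Then the original objective at $x$, plus $YV(x)$, exceeds the optimal value by at most $\epsilon$. The original objective is at least $-dD(D+V(x))$, and the optimal value is at most $\mathrm{poly}(nD)$. By the choice of $Y$, it follows that $V(x)\le\epsilon$. So $x$ is an $\epsilon$-solution. ∎
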